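# Linear programming with interval right-hand sides: what is a list of K solutions worth?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear programs with equality constraints whose right-hand sides lie in intervals, every scenario having a finite optimum. Violations are charged at a unit penalty $p$. We ask how much the worst case value improves when $K$ solutions are prepared instead of one, the best of them being used once the scenario is known. For every $K$ and all interval widths, we determine the largest possible gain up to an absolute constant factor. We do the same for the smallest possible gain among programs whose optimal value has $\ell_1$-Lipschitz constant at most $\varepsilon p$, for every $\varepsilon\le 1/2$. With at least $K$ intervals, all of the same width, the largest gain grows like $\sqrt K$ and, for fixed $\varepsilon>0$, the smallest like $\log K$. The lower bounds are obtained by solving the program on $K$ scenarios, which are built deterministically without looking at the matrix or the costs. The upper bounds rest on a sharp extension of Spencer's discrepancy theorem to unequal columns and relative errors.

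**Keywords:** linear programming, interval right-hand side, penalty model, worst case criterion, finite adaptability, discrepancy.

## 1 Problem statement

When the right-hand sides of a linear program are only known to lie in intervals, the value that can be guaranteed depends on the moment at which the decision is taken. Gabrel, Murat and Remli [9] distinguish two decision contexts. If the scenario is observed first, the guarantee is the worst optimum of Chinneck and Ramadan [5], which is NP-hard to compute for equality constraints. If the solution is chosen first, it violates the equalities in almost every scenario. For this second context, a penalty model is introduced in [9], and its worst case criterion is optimized in polynomial time.

Many situations lie between the two. A plant may be unable to design a production plan after the demands arrive, and yet be able to select one of $K$ plans approved beforehand. The case $K=1$ is the penalty model. For a large enough penalty, the limit $K\to\infty$ is the worst optimum.

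In this paper, we ask how much is gained with a given $K$. The obvious method bisects the $\lfloor\log_2K\rfloor$ widest intervals. Can one do much better, and how does the answer depend on the widths and on the penalty?

We answer with one explicit function $\Phi(\varepsilon)$ of $K$ and the widths. No program gains more than a constant times $p\Phi(0)$. If the shadow prices are at most $\varepsilon p$ in absolute value, with $\varepsilon\le1/2$, every program gains at least a constant times $p\Phi(\varepsilon)$. Both bounds are attained, up to absolute constants, for every $K$ and every sequence of widths.

In Section 2, we define the problem, recall earlier results and state the main theorem. In Section 3, we prove the discrepancy bounds which provide a bad scenario for a given list. In Section 4, we construct the sign vectors which provide a good list. In Section 5, we deduce the main theorem and examine high penalties and equal widths.

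## 2 Decision problems with a list of solutions

### 2.1 The penalty model

We consider the linear program

$$(P^b)\begin{cases}\min & cx\\ \text{s.t.} & Ax=b\\ & x\ge0\end{cases}$$

with $m$ constraints. The scenario $b$ varies in the box $B=\prod_i[\tilde b_i-\delta_i,\tilde b_i+\delta_i]$. The half-widths are ordered so that $\delta_1\ge\dots\ge\delta_m\ge0$, with $\delta_1>0$. We set $D=\sum_i\delta_i$, and $\delta_i=0$ for $i>m$.

We assume throughout that the optimal value $v(b)$ is finite for all $b\in B$. We denote by $\Lambda$ the least constant such that $|v(b)-v(b')|\le\Lambda\|b-b'\|_1$ on $B$. Any bound on the absolute values of the shadow prices is a bound on $\Lambda$.

Following [9], solutions are taken in $\overline X=\{x\ge0: Ax\in B\}$ and evaluated by

$$f_b(x)=cx+p\|Ax-b\|_1,\qquad p>0.$$

The value of an optimal list of $K$ solutions, and its *gain* over a single solution, are

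$$W_K=\inf_{x^1,\dots,x^K\in\overline X}\ \max_{b\in B}\ \min_{k\le K}f_b(x^k),\qquad G_K=W_1-W_K .$$

The function $v_p(b)=\min_{x\in\overline X}f_b(x)$ is convex on $\mathbb R^m$ and $p$-Lipschitz for the $\ell_1$ norm. It coincides with $v$ on $B$ when $p\ge\Lambda$. Since $\max_{b\in B}f_b(x)=f_{\tilde b}(x)+pD$, we have

$$W_1=v_p(\tilde b)+pD. \tag{1}$$

When $p\ge\Lambda$, solving $(P^b)$ on finer and finer grids shows that $W_K$ decreases to the worst optimum $\max_{b\in B}v(b)$.

The letters $C$ and $\kappa$ denote positive absolute constants, which may change from line to line. We write $F\asymp G$ when $\kappa G\le F\le CG$.

### 2.2 Finite adaptability: earlier results

Preparing $K$ solutions is the finite adaptability of Bertsimas and Caramanis [3]. Its convergence and tractability are studied in [12]. When the uncertainty affects a linear objective, one more solution than the dimension is enough to reach full adaptability [4, 10]. Kurtz [13] extends this to objectives that are concave in the uncertain parameters, and bounds the gain in that case by an instance-dependent multiple of $\ln K$. These results do not apply here, because $f_b(x)$ is convex in $b$.

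For uncertain constraints, El Housni and Goyal [7] give instances on which polynomially many solutions remain far from full adaptability. Further bounds for integer decisions are given in [13]. None of these works provides matching bounds for every $K$ and every box.

### 2.3 Discrepancy and covering codes: earlier results

Consider a matrix with rows $a_1,\dots,a_K$. A *signing* of a set $I$ of columns is a vector $\sigma\in\{-1,1\}^I$, and its *error* in row $k$ is $|\sum_{i\in I}a_{ki}\sigma_i|$. We shall use four known facts.

**(F1)** (Spencer [21]; see [1] for real entries.) If $1\le z\le K$, any set of at most $z$ columns with entries in $[-1,1]$ has a signing whose errors are at most $C\sqrt{z\log_2(2K/z)}$.

**(F2)** (Lovász, Spencer and Vesztergombi [15].) If every set of columns has a signing with errors at most 1, then for every vector $w$ with entries in $[-1,1]$ there is a sign vector $\sigma$ with $|a_k\cdot(\sigma-w)|\le2$ for all $k$.

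**(F3)** (Concentration on the cube; see [18].) For $\xi$ uniform in $\{-1,1\}^N$, $a\ne0$ and $\lambda>0$, we have $\Pr(a\cdot\xi\ge\lambda\|a\|_2)\le e^{-\lambda^2/2}$. Two subsets of $\{-1,1\}^N$, each of measure at least $\mu$, contain points at Hamming distance at most $\sqrt{2N\ln(1/\mu)}$.

**(F4)** (Gabber and Galil [8].) There are absolute constants $d$ and $\eta>0$ with the following property. For every perfect square $q$, one can build in time polynomial in $q$ a graph on $q$ vertices, with degrees at most $d$, in which every set $U$ of at most $q/2$ vertices has at least $\eta|U|$ neighbours outside $U$.

With zero costs and equal widths, our problem is essentially that of the covering radius of a binary code with $K$ words [6]. Its order of magnitude is then known. One direction is (F1), and the other follows from Hadamard matrices and random sign vectors (see [14]). Rabani and Shpilka [20] give explicit codes of polynomial size with covering radius $m/2-\Omega(\sqrt{m\log m})$. We go beyond this case by allowing arbitrary widths, by determining the effect of the costs, and by giving a deterministic construction for every $K$.

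### 2.4 Best and worst gain: main result

Fix $K\ge2$, and put $h=\lfloor\log_2K\rfloor$ and $H=\delta_1+\dots+\delta_h$. For $1\le j\le K$, put

$$t_j=\Big\lceil\log_2\frac{2K}{j}\Big\rceil,\qquad S_j=\sum_{i=1}^j\delta_{h+i},\qquad V_j=\sum_{i=1}^j\delta_{h+i}^2,\qquad Q_j=\sqrt{t_jV_j}.$$

For $0\le\varepsilon\le1/2$, define

$$\Phi(\varepsilon)=H+\max\{Q_j:\ 1\le j\le K,\ Q_j\ge\varepsilon S_j\}.$$

The index $j=1$ always satisfies the condition. The term $H$ corresponds to bisection. The term $Q_j$ measures the penalty saved by moving $j$ further right-hand sides jointly, and $\varepsilon S_j$ measures the possible cost of moving them.

**Theorem 1** *For all half-widths, all $K\ge2$ and all $p>0$, the following hold.*

1. *(Best gain.) Every program satisfies $G_K\le Cp\,\Phi(0)$. If $v$ is affine on $B$ and $p\ge2\Lambda$, then $G_K\ge\kappa p\,\Phi(0)$.*
2. *(Worst gain.) Let $0\le\varepsilon\le1/2$. Every program with $\Lambda\le\varepsilon p$ satisfies $G_K\ge\kappa p\,\Phi(\varepsilon)$. Some program with the given half-widths and $\Lambda=\varepsilon p$ satisfies $G_K\le Cp\,\Phi(\varepsilon)$.*
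3. *Each lower bound is achieved by optimal solutions of $(P^b)$ for at most $K$ scenarios, which depend only on $B$, $K$ and $\varepsilon$. For rational data, the list is computed deterministically in time polynomial in $K$ and the input size.*

The function $v$ is affine on $B$ in particular when $c=0$, or when one basis is optimal in all scenarios.

## 3 Choosing a scenario against a list

### 3.1 Partial signings

On $\mathbb R^K$ we use the Orlicz norm

$$\|u\|_\psi=\inf\Big\{\tau>0:\ \frac1K\sum_k e^{u_k^2/\tau^2}\le6\Big\}.$$

The next lemma is a version of the pigeonhole method of Beck [2] and Spencer [21], in its entropy form (see [17]).

**Lemma 1** *Let $a_1,\dots,a_K\in\mathbb R^N$ have Euclidean norms at most $\nu$, where $\nu>0$. Let $\lambda_k\ge1$ and $\Delta_k>0$ satisfy $\Delta_k\ge\lambda_k\|a_k\|_2$, and put $E=\sum_ke^{-\lambda_k^2/4}$. There is $\chi\in\{-1,0,1\}^N$, with at most $5\sqrt{N(1+E)}$ zero entries, such that*

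$$|a_k\cdot\chi|\le\Delta_k\ \text{ for all }k,\qquad \|(a_k\cdot\chi)_k\|_\psi\le2\nu.$$

**Proof 1** Let $\xi$ be uniform in $\{-1,1\}^N$, and let $Y_k=\lfloor a_k\cdot\xi/(2\Delta_k)+1/2\rfloor$. By (F3), $\Pr(Y_k=s)\le e^{-(2|s|-1)^2\lambda_k^2/2}$ for $s\ne0$. We use $-x\ln x\le\sqrt x$ for these values and $-x\ln x\le1-x$ for $s=0$. The entropy of $Y_k$ is then at most

$$2\sum_{s\ne0}\sqrt{\Pr(Y_k=s)}\le4\sum_{s\ge1}e^{-(2s-1)^2\lambda_k^2/4}\le5e^{-\lambda_k^2/4}.$$

Hence $Y=(Y_k)_k$ has entropy at most $5E$. By Markov's inequality, with probability at least $1/2$, $\xi$ lies in a fibre of $Y$ of measure at least $e^{-10E}$. There are at most $e^{10E}$ such fibres.

For a standard Gaussian variable $g$ independent of $\xi$, we have

$$\mathbb E\,e^{(a_k\cdot\xi)^2/(4\nu^2)}=\mathbb E\,e^{g\,a_k\cdot\xi/(\sqrt2\nu)}\le\mathbb E\,e^{g^2/4}=\sqrt2.$$

So $\|(a_k\cdot\xi)_k\|_\psi\le2\nu$ with probability at least $1-\sqrt2/6>3/4$. Consequently, some fibre contains a set $\mathcal A$ of measure at least $e^{-10E}/4$ on which this norm bound holds.

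Apply (F3) to $\mathcal A$ and $-\mathcal A$. We obtain $\xi,\xi'\in\mathcal A$ which agree in at most $\sqrt{2N(10E+\ln4)}\le5\sqrt{N(1+E)}$ coordinates. The vector $\chi=(\xi-\xi')/2$ has the required properties. ∎

### 3.2 The case of an absolute error

**Theorem 2** *Let $\gamma_1\ge\dots\ge\gamma_K\ge0$. Every $K\times K$ matrix with $|a_{ki}|\le\gamma_i$ has a signing whose errors are at most*

$$C\max_{j\le K}\sqrt{(\gamma_1^2+\dots+\gamma_j^2)\log_2(2K/j)}.$$

The point is that the bound is a maximum over the scales, and not a sum. For $\gamma_i=1/(\sqrt i\,\ln(e^2K/i))$ it is a constant. On this example, the union bound for random signs gives $O(\sqrt{\log K})$, and so does (F1) applied to dyadic blocks. To keep the errors from accumulating, we protect the rows that have become large, a device also found in [16].

**Proof 2** Add zero rows and columns until $K=2^L$ with $L\ge4$. This multiplies $K$ by at most 8, and the maximum in the statement by at most 2. After scaling, we may suppose that this maximum is 1.

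Let $r$ be the largest integer with $2^r\le L/4$. For $0\le l\le r$, put

$$n_l=2K\,2^{-2^l},\qquad \nu_l=2^{-l/2}.$$

The $n_l$ are integers, $n_0=K$, and $\sum_{i\le n_l}\gamma_i^2\le\nu_l^2$. We sign the columns in three steps.

*The first $n_r$ columns.* Since $\nu_r^2<8/L$, a random signing has an error above 6 in some row with probability at most $2Ke^{-9L/4}<1$. So some signing has errors at most 6.

*Most of the other columns.* We treat the blocks $I_l=\{n_{l+1}+1,\dots,n_l\}$ in the order $l=r-1,\dots,0$. To each we apply Lemma 1 with $\nu=\nu_l$. Let $u\in\mathbb R^K$ be the vector of row sums of the partial signings of the blocks treated before $I_l$. Then

$$\|u\|_\psi\le2\sum_{l'>l}\nu_{l'}\le5\nu_l.$$

Call row $k$ *protected* at this stage if $|u_k|>10$. There are at most $6Ke^{-4\cdot2^l}$ protected rows. For them we take $\lambda_k=1$ and $\Delta_k=\nu_l$. For the others we take $\lambda_k=4/\nu_l$ and $\Delta_k=4$. Thus $E\le7Ke^{-4\cdot2^l}$. Since $2^l\le L/8$, we also have $1\le Ke^{-4\cdot 2^l}$. The number of columns of $I_l$ left unsigned is therefore

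$$z_l\le15Ke^{-2\cdot2^l}. \tag{2}$$

No row is protected at the first stage. Just after the last stage at which a given row is unprotected, its sum has absolute value at most 14. The later stages add at most $\sum_l\nu_l<4$. So this step produces errors at most 18.

*The columns left unsigned.* The entries in $I_l$ are bounded by $\gamma_{n_{l+1}}\le n_{l+1}^{-1/2}\le2^{2^l}/\sqrt K$. If $z_l>0$, then by (F1) and (2) the unsigned columns of $I_l$ have a signing with errors at most

$$C\,2^{2^l}\sqrt{\frac{z_l}K\log_2\frac{2K}{z_l}}\le C\,2^{2^l}\Big(\frac{z_l}K\Big)^{2/5}\le C\big(2e^{-4/5}\big)^{2^l}.$$

Since $2e^{-4/5}<1$, the sum of these bounds is at most an absolute constant. ∎

### 3.3 The case of a relative error

We now allow each row an additional error proportional to its $\ell_1$ norm. In the linear program, this term will be paid by the cost of the corresponding solution.

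**Theorem 3** *Let $a_1,\dots,a_K\in\mathbb R^m$ satisfy $|a_{ki}|\le\delta_i$. For every $0\le\varepsilon\le1/2$ and every $w\in[-1,1]^m$, there is $\sigma\in\{-1,1\}^m$ such that*

$$|a_k\cdot(\sigma-w)|\le C\,\Phi(\varepsilon)+\varepsilon\|a_k\|_1\qquad\text{for all }k.$$

**Proof 3** It is enough to show that every set $I$ of at most $K$ columns has a signing whose error in each row $k$ is at most

$$C\,\Phi(\varepsilon)+\tfrac\varepsilon2\|a_k\|_1. \tag{3}$$

Indeed, we may replace $w$ by a vertex of the polytope $\{w'\in[-1,1]^m: a_k\cdot w'=a_k\cdot w\text{ for all }k\}$. At most $K$ of its coordinates differ from $\pm1$. We then apply (F2) to those columns, after dividing row $k$ by the quantity (3).

The columns of $I$ with index at most $h$ are signed arbitrarily, with errors at most $H$. The $j$-th remaining column of $I$, in order of index, has entries bounded by $\delta_{h+j}$. If $Q_j\ge\varepsilon S_j$ for all $j\le K$, Theorem 2 signs these columns with errors at most $C\Phi(\varepsilon)$, and we are done.

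Otherwise, let $J$ be the first index with $Q_J<\varepsilon S_J$. Then $J\ge2$, $\varepsilon>0$ and $Q_J>0$. As $Q_J\le\sqrt2\,Q_{J-1}$, we have $\max_{j\le J}Q_j\le\sqrt2\,\Phi(\varepsilon)$. Apply Theorem 2 with $\gamma_j=\delta_{h+j}$ for $j\le J$ and $\gamma_j=0$ afterwards. It signs the columns of $I$ with index in $(h,h+J]$, with errors at most $C\Phi(\varepsilon)$.

Let $I'$ be the set of columns of $I$ beyond $h+J$. Put $\gamma=\delta_{h+J}$ and $t=t_J$. We may suppose $\gamma>0$, since otherwise these columns vanish. From $Q_J^2\ge t\gamma S_J\ge t\gamma Q_J/\varepsilon$ and $V_J\ge J\gamma^2$, we get

$$t\gamma/\varepsilon\le Q_J,\qquad \gamma\sqrt{Jt}\le Q_J. \tag{4}$$

Let $a'_k$ be the restriction of $a_k$ to $I'$, and let $\lambda=4\sqrt t$. By the inequality of arithmetic and geometric means and by (4),

$$\lambda\|a_k'\|_2\le\lambda\sqrt{\gamma\|a_k\|_1}\le\frac\varepsilon2\|a_k\|_1+\frac{8t\gamma}\varepsilon\le\frac\varepsilon2\|a_k\|_1+8Q_J=:\Delta_k .$$

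Two cases remain.

- If $J\le\sqrt K$, then $2Ke^{-\lambda^2/2}\le2K\,2^{-2t}\le1/2$. By (F3), some signing of $I'$ has error at most $\Delta_k$ in every row $k$.
- If $J>\sqrt K$, apply Lemma 1 with all $\lambda_k=\lambda$. Here $E=Ke^{-4t}\le J^2/(4K)$, so at most $5\sqrt{K+J^2/4}\le6J$ columns stay unsigned. Split them into six sets of at most $J$ columns. By (F1) and (4), signing them adds at most $C\gamma\sqrt{Jt}\le CQ_J$ to each error.

In both cases, adding the errors of the three groups of columns gives (3). ∎

## 4 Choosing a list against all scenarios

### 4.1 A family of sign vectors

We divide the coordinates into $t$ groups and use one row of a Hadamard matrix on each group. Allowing all combinations of rows would give too many vectors, so we only combine rows that are close together in an expander graph. Grouping coordinates to gain a factor $\sqrt t$ goes back to Montgomery-Smith [19], and expanders serve a related purpose in [20]. Here the groups share a common budget of distance, which keeps the size of the family linear in the size of a group.

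**Lemma 2** *There are absolute constants $\alpha>0$ and $M\ge2$ with the following property. Let $I_1,\dots,I_t$ be disjoint nonempty subsets of $\{1,\dots,m\}$, each of size at most $N$. In time polynomial in $m$ and $NM^t$, one can construct a set $\mathcal S$ of at most $4NM^t$ vectors of $\{-1,0,1\}^m$, supported in $\bigcup_gI_g$, such that*

$$\max_{s\in\mathcal S}s\cdot z\ge\alpha\,t\min_g\|z_{I_g}\|_2\qquad\text{for all }z\in\mathbb R^m.$$

**Proof 4** Let $q$ be the power of 4 with $N<q\le4N$. Index the rows of the Sylvester–Hadamard matrix of order $q$ by the vertices of the graph in (F4). For a vertex $y$, let $e_y^g\in\{-1,0,1\}^m$ carry the first $|I_g|$ entries of row $y$ on $I_g$, and zeros elsewhere. The columns of the matrix are orthogonal, so

$$\frac1q\sum_y(e_y^g\cdot z)^2=\|z_{I_g}\|_2^2. \tag{5}$$

Choose a vertex $y$, integers $r_1,\dots,r_t\ge0$ with sum at most $2t$, and vertices $y_g$ within distance $r_g$ of $y$. The set $\mathcal S$ consists of all vectors

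$$\sum_{g:\,r_g>0}\pm e^g_{y_g}$$

obtained in this way. Their number is at most $q\binom{3t}t(d+1)^{2t}2^t\le4NM^t$, where $M=16(d+1)^2$.

Fix $z$, and let $\beta=\min_g\|z_{I_g}\|_2$. As $0\in\mathcal S$, we may suppose $\beta>0$. Choose an absolute constant $\alpha_0>0$ such that

$$\alpha_0^2\Big(1+\sum_{R\ge1}(R+1)^2(1+\eta)^{-R}\Big)<1,$$

and put $U_g(R)=\{y:|e_y^g\cdot z|\ge\alpha_0R\beta\}$.

We claim that each $g$ has an integer $R_g\ge1$ such that more than $q/2$ vertices lie within distance $R_g$ of $U_g(R_g)$. If not, then for every $R$ the expansion property applies $R$ times in succession, starting from $U_g(R)$. This gives $|U_g(R)|\le q(1+\eta)^{-R}$. By the choice of $\alpha_0$, the left side of (5) is then less than $\beta^2$, a contradiction.

If some $R_g\ge t$, take $y\in U_g(R_g)$. One of the two vectors $\pm e_y^g\in\mathcal S$ has scalar product at least $\alpha_0t\beta$ with $z$.

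Otherwise, by averaging, some vertex $y$ lies within distance $R_g$ of $U_g(R_g)$ for at least $t/2$ indices $g$. Select such indices one at a time until the sum of their $R_g$ reaches $t/2$. This sum is less than $3t/2$. For each selected index, take $r_g=R_g$, a vertex $y_g\in U_g(R_g)$ within distance $R_g$ of $y$, and the sign of $e^g_{y_g}\cdot z$. For the other indices, take $r_g=0$. The resulting $s\in\mathcal S$ satisfies $s\cdot z\ge\alpha_0t\beta/2$. So $\alpha=\alpha_0/2$ is suitable. ∎

### 4.2 Selecting the right-hand sides to be moved

**Theorem 4** *For every $0\le\varepsilon\le1/2$, there is a set $\mathcal S$ of at most $K$ vectors of $\{-1,0,1\}^m$ such that*

$$\max_{s\in\mathcal S}\sum_i\big(s_iz_i-\varepsilon|s_i|\delta_i\big)\ge\kappa\,\Phi(\varepsilon) \tag{6}$$

*whenever $|z_i|\ge\delta_i$ for all $i$. For rational data, it is computed deterministically in time polynomial in $K$ and the input size.*

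**Proof 5** We may suppose $m\ge h+K$, by appending coordinates with $\delta_i=z_i=0$ and deleting them at the end. Put $\alpha_1=\alpha/\sqrt{4+2\log_2M}$, and fix a rational constant $\theta$ with

$$0<\theta\le\min\{\alpha_1^2/4,\ 1/(8M)\}.$$

Let $j$ attain the maximum in the definition of $\Phi(\varepsilon)$.

If $Q_j\le2H/\theta$, take for $\mathcal S$ the $2^h$ sign patterns on the first $h$ coordinates. The left side of (6) is then at least $H/2\ge\theta\,\Phi(\varepsilon)/6$.

Suppose now that $Q_j>2H/\theta$. Since $Q_j\le\delta_1\sqrt{jt_j}\le H\sqrt{2K}$, we have $K\ge1/\theta$. Let $N$ be the least index with $S_N\ge\theta S_j$. The half-widths are nonincreasing, so

$$N\le\lceil\theta j\rceil\le2\theta K\le\frac K{4M}.$$

For the same reason $V_N/S_N\ge V_j/S_j$, and hence $V_N\ge\theta V_j$.

Let $t$ be the largest integer with $4NM^t\le K$. Then $1\le t\le h$, and

$$t_j\le t_N\le4+(t+1)\log_2M\le t\,(4+2\log_2M).$$

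For $g=1,\dots,t$, define

$$I_g=\{h-t+g+\rho t:\ \rho\in\mathbb Z,\ 0\le\rho t<N\}.$$

These sets are disjoint and have at most $N$ elements each. The element of $I_g$ associated with $\rho$ is at most $h+\rho t$. Its squared half-width is thus at least the average of $\delta^2_{h+\rho t+1},\dots,\delta^2_{h+\rho t+t}$. Summing over $\rho$ gives $\|z_{I_g}\|_2^2\ge V_N/t$.

Let $\mathcal S$ be the set given by Lemma 2. It has at most $K$ elements, and one of them satisfies

$$s\cdot z\ge\alpha\sqrt{tV_N}\ge\alpha_1\sqrt\theta\,Q_j\ge2\theta Q_j.$$

The support of $s$ lies in $\{1,\dots,h+N-1\}$. By the minimality of $N$ and the choice of $j$,

$$\varepsilon\sum_i|s_i|\delta_i\le\varepsilon(H+\theta S_j)\le H+\theta Q_j.$$

So the left side of (6) is at least $\theta Q_j-H\ge\theta Q_j/2\ge\theta\,\Phi(\varepsilon)/4$.

For rational data, each $Q_j^2$ is rational, so all the comparisons in this construction can be made exactly in polynomial time. ∎

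**Remark 1** *Take the rows $(s_i\delta_i)_i$ for $s\in\mathcal S$, and apply (6) with $z_i=\sigma_i\delta_i$. This shows that the term $\Phi(\varepsilon)$ in Theorem 3 is optimal up to a constant factor, for all $K$, all $\varepsilon\le 1/2$ and all half-widths.*

## 5 Gain of a list and size of the penalty

### 5.1 Best and worst gain

**Proof 6 (of Theorem 1)** *Upper bounds.* Let $x^1,\dots,x^K\in\overline X$ and put $a_k=Ax^k-\tilde b$, so that $|a_{ki}|\le\delta_i$. In the extreme scenario $b_i=\tilde b_i+\sigma_i\delta_i$, with $\sigma\in\{-1,1\}^m$, we have

$$f_b(x^k)=cx^k+pD-p\,a_k\cdot\sigma. \tag{7}$$

Let $pw$ be a subgradient of $v_p$ at $\tilde b$. Then $w\in[-1,1]^m$ and

$$cx^k\ge v_p(\tilde b+a_k)\ge v_p(\tilde b)+p\,a_k\cdot w.$$

With (1) and (7), this gives $f_b(x^k)\ge W_1-p\,a_k\cdot(\sigma-w)$. Theorem 3 with $\varepsilon=0$ provides one scenario in which all $K$ solutions have value at least $W_1-Cp\Phi(0)$. This is the upper bound in part 1.

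For part 2, consider

$$\begin{cases}\min & \varepsilon p\sum_i(x_i^++x_i^-)\\ \text{s.t.} & x_i^+-x_i^-=b_i\in[-\delta_i,\delta_i],\quad i=1,\dots,m\\ & x^+,x^-\ge0.\end{cases} \tag{8}$$

Here $v(b)=\varepsilon p\|b\|_1$, $\Lambda=\varepsilon p$ and $W_1=pD$. Moreover $cx^k\ge\varepsilon p\|a_k\|_1$. By (7) and Theorem 3 with $w=0$, some scenario gives $f_b(x^k)\ge W_1-Cp\Phi(\varepsilon)$ for all $k$.

*Lower bounds.* In both parts $p\ge\Lambda$, so $W_1=v(\tilde b)+pD$. For each $s$ in the set of Theorem 4, define a scenario $b^s$ by $b_i^s=\tilde b_i+s_i\delta_i/2$. Let $x^s$ be an optimal solution of $(P^{b^s})$.

Given any $b\in B$, choose $\sigma\in\{-1,1\}^m$ with $\sigma_i(b_i-\tilde b_i)\ge0$ for all $i$. Checking the three values of $s_i$ shows that $|b_i-b_i^s|\le\delta_i-s_i\sigma_i\delta_i/2$. Therefore

$$f_b(x^s)\le W_1+v(b^s)-v(\tilde b)-\frac p2\sum_is_i\sigma_i\delta_i. \tag{9}$$

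If $\Lambda\le\varepsilon p$, then $v(b^s)-v(\tilde b)\le\frac p2\,\varepsilon\sum_i|s_i|\delta_i$. Applying (6) with $z_i=\sigma_i\delta_i$ gives the lower bound in part 2.

If $v$ is affine on $B$, write $v(b)=v(\tilde b)+\pi\cdot(b-\tilde b)$, with $\pi_i=0$ when $\delta_i=0$. Then $|\pi_i|\le\Lambda\le p/2$. The right side of (9) equals $W_1-\frac p4\,s\cdot z$, where $z_i=2\delta_i(\sigma_i-\pi_i/p)$ satisfies $|z_i|\ge\delta_i$. Theorem 4 with $\varepsilon=0$ gives the lower bound in part 1.

Part 3 follows from the construction. ∎

**Remark 2** *Some margin between $p$ and $\Lambda$ is necessary in part 2. For program (8) with $\varepsilon=1$, equation (7) gives $G_K=0$ for every $K$.*

### 5.2 The case of a high penalty

In [9], the penalty is meant to be large. Beyond an explicit threshold, the best and worst gains have the same order, and Theorem 1 determines the gain of each individual program.

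**Corollary 1** *If $p\ge\Lambda\max\{2,\sqrt{\min(K,m)}\}$, then $G_K\asymp p\,\Phi(0)$. The list of Theorem 1, built with $\varepsilon=0$, then achieves an absolute constant fraction of the optimal gain.*

**Proof 7** The sum $S_j$ has at most $\min(K,m)$ nonzero terms. By the Cauchy–Schwarz inequality, $Q_j\ge S_j/\sqrt{\min(K,m)}$. So for $\varepsilon=\Lambda/p$ every index satisfies $Q_j\ge\varepsilon S_j$. Hence $\Phi(\varepsilon)=\Phi(0)$, and Proof 5 builds the same set as for $\varepsilon=0$. Theorem 1 completes the proof. ∎

### 5.3 The case of equal widths

**Corollary 2** *Let $\delta_1=\dots=\delta_m=1$ and $2\le K\le2^m$. Then*

$$\Phi(0)\asymp\begin{cases}\sqrt K&\text{if }K\le m,\\ \sqrt{m\log(2K/m)}&\text{if }K\ge m,\end{cases}$$

*and, for $0<\varepsilon\le1/2$,*

$$\Phi(\varepsilon)\asymp\min\Big\{\Phi(0),\ \frac{\log(2+\varepsilon^2K)}\varepsilon\Big\}.$$

**Proof 8** Put $F(j)=\sqrt{jt_j}$ and $F(0)=0$. We have $F(j)\le CF(j')$ for $j\le j'\le K$. Here $H=h$, and for $j\le m-h$ we have $S_j=j$ and $Q_j=F(j)$. Larger indices do not increase the maximum defining $\Phi$. So, if $j^*$ is the largest $j\le K$ with $\varepsilon^2j\le t_j$,

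$$\Phi(\varepsilon)\asymp h+F(\min(j^*,m-h)). \tag{10}$$

Let $\mu=\min(K,m)$. Since $h\le\mu$ and $t_h\ge h/2$, we have $h\le CF(\mu)$. If $h\le m/2$, then $\min(K,m-h)\ge\mu/2$. If $h>m/2$, then $F(\mu)\le\sqrt{m(h+2)}\le Ch$. In both cases (10) gives $\Phi(0)\asymp F(\mu)$, which is the first formula.

It also follows from (10) that $\Phi(\varepsilon)\asymp\min\{\Phi(0),h+F(j^*)\}$. If $\varepsilon^2K\le1$, then $j^*=K$ and $\Phi(0)\le C\sqrt K\le C/\varepsilon$, so the second formula holds.

If $\varepsilon^2K>1$, let $x$ solve $x2^x=2\varepsilon^2K$. Then $1\le x\le\varepsilon^2K$ and $x\asymp\log(2+\varepsilon^2K)$. Moreover $\lfloor x/\varepsilon^2\rfloor\le j^*\le(x+1)/\varepsilon^2$. Thus $t_{j^*}\asymp x$ and $F(j^*)\asymp x/\varepsilon$. Finally, $h\le\log_2(\varepsilon^2K)+2\log_2(1/\varepsilon)\le Cx/\varepsilon$. ∎

**Remark 3** *Cutting $B$ into smaller boxes can be far from optimal. Take $c=0$ and unit half-widths, and divide $B$ into $K$ axis-parallel boxes, each served by one solution. One of these boxes has half-widths $r_i$ with $\prod_ir_i\ge1/K$. Its worst case value is at least $p\sum_ir_i\ge p(m-\ln K)$, because $r_i\ge1+\ln r_i$. So this method gains at most $p\ln K$. For $K\le m$, the list of Theorem 1 gains at least $\kappa p\sqrt K$.*

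## 6 Conclusion

We have measured what a list of $K$ solutions is worth in the penalty model. The following table gives $G_K/p$ up to absolute constant factors, for $K\ge2$ and $0<\varepsilon\le1/2$.

| half-widths | best gain | worst gain when $\Lambda\le\varepsilon p$ |
|---|---|---|
| arbitrary | $\Phi(0)$ | $\Phi(\varepsilon)$ |
| all equal to 1, $K\le m$ | $\sqrt K$ | $\min\{\sqrt K,\ \varepsilon^{-1}\log(2+\varepsilon^2K)\}$ |
| all equal to 1, $m\le K\le2^m$ | $\sqrt{m\log(2K/m)}$ | $\min\{\sqrt{m\log(2K/m)},\ \varepsilon^{-1}\log(2+\varepsilon^2K)\}$ |

When the penalty is only a few times larger than the shadow prices, bisecting intervals of equal width gives the best order of gain that can be guaranteed for all programs. When the penalty is high, it can be much better to move many right-hand sides at once, and a list whose gain is within a constant factor of the optimum is obtained from $K$ linear programs.

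For moderate penalties, the gain of a particular program lies between our two bounds and depends on the shape of $v$. Whether it can then be approximated within a constant factor in polynomial time remains open, as does the sharp worst gain when $\Lambda<p<2\Lambda$.
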